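\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
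\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Rad}{Rad}

\title{\textbf{Generalization and Non-Robustness of ReLU Networks\\ with a Nearly Linear Number of Clusters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro proved that on a mixture of $k$ nearly orthogonal clusters in $\R^d$, every KKT point of the max-margin problem for two-layer ReLU networks generalizes and is non-robust. With unit-variance noise, their results allow $\tilde O(\sqrt d)$ clusters and yield adversarial perturbations of size $\tilde O(d^{1/4})$. We prove both conclusions for up to $\Theta(d/\ln d)$ clusters, using $\tilde O(k^2)$ samples. For random or orthogonal means, a single perturbation of size $O(\sqrt{\ln d})$ then flips almost an entire class. Our generalization theorem does not need near orthogonality, and its worst-case sample complexity in high dimension, $\Theta(k^{3/2})$, is optimal. We also construct KKT points that overfit on linearly separable data, which answers a question of Frei et al., and show that small correlations between the means guarantee neither conclusion once separability is lost.
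\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the training algorithm selects one of them. This selection, known as implicit bias, affects both the accuracy of the network and its sensitivity to adversarial perturbations \cite{szegedy}. For two-layer ReLU networks, gradient flow with an exponentially tailed loss selects a KKT point of a max-margin problem \cite{lyuli,ji}. A property of \emph{all} KKT points therefore holds for every width and every initialization from which training succeeds.

Frei, Vardi, Bartlett and Srebro \cite{frei} established two such properties. Their data come from $k$ Gaussian clusters with covariance $\sigma^2I_d$, whose means have norm $\sqrt d$ and pairwise inner products at most $p$ in absolute value. Under the condition
\begin{equation}\label{eq:old}
k\,(p+4\sigma\sqrt d\ln d+1)\le (d-4\sigma\sqrt d\ln d+1)/10,
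\end{equation}
they showed that every KKT point has small test error and can be fooled by a perturbation of size $O(\sqrt{d/k})$, although some networks withstand perturbations of size $\Omega(\sqrt d)$. Condition \eqref{eq:old} lets each cluster outweigh the combined influence of all the others. It forces $k=\tilde O(\sqrt d)$ when the means are random, and also when $\sigma=1$, even if the means are exactly orthogonal.

We go past this threshold. Our contributions are as follows, with $n$ denoting the sample size.
\begin{itemize}
\item Every KKT point generalizes as long as $\sigma^2k\ln n\lesssim d$ and the means satisfy a quantitative form of linear separability (Theorem~\ref{thm:gen}). The means may be strongly correlated. The number of samples needed is $\tilde O(k)$ under \eqref{eq:old} and never exceeds $\tilde O(k^2)$. The main step is a bound on the norm of every KKT point.
\item In the same setting, one perturbation, applied with the appropriate sign, fools every KKT point on both classes. Its size is $o(\sqrt d)$ for $k$ up to roughly the \emph{square} of the bound in \eqref{eq:old} (Theorem~\ref{thm:attack}), and its dependence on $p$ is optimal (Theorem~\ref{thm:robust}). For random or orthogonal means, size $O(\sqrt{d/k})$ suffices to flip at least one class, for $k$ up to $\Theta(d/\ln n)$ (Theorem~\ref{thm:generic}).
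\item We address the two problems posed in \cite[Section 5]{frei}. One asks whether KKT points generalize as well as the max-margin linear classifier on separable data. They do not: some have test error close to $1$ when the linear classifier has error close to $0$. The other is a conjecture that both conclusions survive when there are too many clusters for linear separability. If the means are only assumed to satisfy $p=\tilde O(\sqrt d)$, each conclusion can fail (Theorems~\ref{thm:overfit} and~\ref{thm:robust}).
\end{itemize}

Section~\ref{sec:prelim} describes the setting. Sections~\ref{sec:gen} and~\ref{sec:rob} give the results and the ideas behind them, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in the appendices.

\subsection*{Related work}

\paragraph{Implicit bias and generalization.}
The KKT points reached by gradient flow need not be optimal \cite{vss}, so margin bounds for the global optimum do not apply to them. On linearly separable data, guarantees are known for leaky ReLU networks \cite{brutzkus,lyu21}, and for ReLU networks under the stronger condition of orthogonal separability \cite{phuong}. Tikhomirov \cite{tikhomirov} analyzes online SGD for deep leaky ReLU networks on a mixture of two Gaussians. The work closest to ours is \cite{frei}. We adopt its model and its idea of summing the KKT coefficients over each cluster.

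\paragraph{Non-robustness of trained networks.}
Vardi, Yehudai and Shamir \cite{vys} proved that KKT points are non-robust on nearly orthogonal training sets, which for random inputs means $\tilde O(\sqrt d)$ points. We use an observation from \cite{vys,frei}: along a direction that separates the data, all neurons move the output the same way. Min and Vidal \cite{mv24} conjectured that under small initialization the neurons learn averages of the cluster means. Li, Pan, Lyu and Li \cite{li} proved this for finite-time gradient descent, with orthogonal means and $d=\Omega(k^{10})$. Polynomial ReLU activations can lead to robust classifiers instead \cite{mv24,mv25}. We know of no earlier result on all KKT points for Gaussian clusters that goes beyond the scaling in \eqref{eq:old}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\phi(t)=\max\{0,t\}$. The symbol $\norm\cdot$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\tilde O$ suppresses logarithmic factors. A two-layer network with parameters $\btheta=(\bw_j,b_j,v_j)_j$ computes
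\[
\cn_\btheta(\bx)=\sum_j v_j\,\phi(\ip{\bw_j,\bx}+b_j).
\]
For a sample $(\bx_i,y_i)_{i\in[n]}$, the max-margin problem is
\begin{equation}\label{eq:mm}
\min_\btheta\ \tfrac12\norm\btheta^2\quad\text{subject to}\quad y_i\cn_\btheta(\bx_i)\ge1\ \text{ for all } i\in[n].
\end{equation}
By a \emph{KKT point} we mean a feasible point of \eqref{eq:mm}, of any width, that satisfies the KKT conditions with Clarke subdifferentials. The next theorem transfers statements about all KKT points to gradient flow.

\begin{theorem}[\cite{lyuli,ji}]
Run gradient flow on the average of $e^{-y_i\cn_\btheta(\bx_i)}$, or of $\log_2(1+e^{-y_i\cn_\btheta(\bx_i)})$. If this average ever falls below $1/n$, then $\btheta(t)/\norm{\btheta(t)}$ converges to the direction of a KKT point.
\end{theorem}

The distribution $\cd$ is specified by means $\bmu_1,\dots,\bmu_k\in\R^d$ of norm $\sqrt d$, labels $y^{(1)},\dots,y^{(k)}\in\{\pm1\}$, and a noise level $0<\sigma\le1$. An example is $(\bmu_q+\bxi,\,y^{(q)})$, with $q$ uniform in $[k]$ and $\bxi\sim\mathsf N(0,\sigma^2I_d)$. The sample consists of $n$ independent examples. Let $Q_\pm$ be the sets of clusters with label $\pm1$, both nonempty, and put
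\[
\gamma=\frac{\min\{|Q_+|,|Q_-|\}}k,\qquad p=\max_{q\ne r}|\ip{\bmu_q,\bmu_r}|,\qquad \err(\btheta)=\Pr_{(\bx,y)\sim\cd}[y\cn_\btheta(\bx)\le0].
\]
For $\delta,\epsilon\in(0,1)$ let $L=\ln(8n/\delta)$ and $L_\epsilon=L+\ln(1/\epsilon)$. We fix a constant $\alpha\in(0,1]$. Throughout, $c_0$ is a sufficiently small positive constant, and $C$ is a sufficiently large one that may change from line to line. These constants, and those in $O(\cdot)$, depend only on $\alpha$.

\begin{assumption}\label{ass}
The following two conditions hold.
\begin{itemize}
\item $\norm{\sum_q c_qy^{(q)}\bmu_q}^2\ge\alpha d\norm\bc^2$ for every $\bc\in\R^k$ with nonnegative entries.
\item $\sigma^2kL\le c_0d$.
\end{itemize}
\end{assumption}

\begin{example}\label{ex:means}
The first condition holds whenever the Gram matrix of the means has least eigenvalue at least $\alpha d$. Here are some cases.
\begin{itemize}
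\item Condition \eqref{eq:old} implies it with $\alpha=4/5$.
\item Means with $\ip{\bmu_q,\bmu_r}=0.99d$ for all $q\ne r$ satisfy it with $\alpha=0.01$.
\item Call the means \emph{random} if they are independent and uniform on the sphere of radius $\sqrt d$. For $k\le d/2$, random means satisfy it with high probability, with $\alpha$ an absolute constant.
\end{itemize}
\end{example}

The first condition holds for some $\alpha>0$ exactly when a hyperplane through the origin separates the labeled means, and it gives them margin at least $\sqrt{\alpha d/k}$. The second asks that this margin exceed $\sigma\sqrt L$, the size of the largest training noise along a fixed direction. It permits $\ln n$ of order $d/(\sigma^2k)$, whereas \cite{frei} requires $\ln n=O(\ln^2d)$.

\section{Generalization}\label{sec:gen}

Our error bound improves when the means are close to orthogonal. Let $G_{qr}=(\ip{\bmu_q,\bmu_r}+1)/d$, and let $\chi$ be the least number in $[0,\sqrt k]$ such that
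\begin{equation}\label{eq:chi}
\norm{(G-I)\bc}_1\le\tfrac12\norm\bc_1+\chi\norm\bc\qquad\text{for all }\bc\in\R^k.
\end{equation}
If there is no such number, set $\chi=\sqrt k$. We have $\chi=0$ when $k(p+1)\le d/2$. For $k\le d/2$ random means, $\chi=\tilde O(k/\sqrt d)$ with high probability.

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass}, with probability at least $1-\delta$ over the sample, every KKT point satisfies $\norm\btheta^2\le Ck/\sqrt d$ and
\begin{equation}\label{eq:err}
\err(\btheta)\le C\left(\sqrt{\frac{kL}n}+\sigma L\sqrt{\frac{k^3}{nd}}+\frac{\sigma^2k\chi}n\right).
\end{equation}
If in addition $k(p+1)\le d/2$, $\sigma^2k^2L_\epsilon\le c_0d$ and $n\ge CkL$, then it also satisfies $\err(\btheta)\le\epsilon$.
\end{theorem}

For fixed accuracy and confidence, \eqref{eq:err} gives sample complexity $\tilde O(k+\sigma^2k^3/d+\sigma^2k\chi)$, which is at most $\tilde O(k^2)$. With $\sigma=1$ the theorem covers $k=\Theta(d/\ln d)$ random, orthogonal or strongly correlated means. With $\sigma^2$ a small multiple of $1/\ln d$ it covers $k=\Theta(d)$. The last sentence of the theorem recovers \cite[Theorem 3.1]{frei} for large $d$ when $n$, $1/\delta$ and $1/\epsilon$ are polynomial in $d$.

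The sample complexity $\tilde O(k)$ of \cite{frei} cannot be kept in this generality, and separability cannot simply be dropped.

\begin{theorem}\label{thm:overfit}
\begin{enumerate}
\item[(i)] Let $k=2\cdot4^s$ for an integer $s\ge3$, and let $d\ge k^9$, $\sigma=1$ and $n=k^{3/2}/(8\sqrt2)$. There are labeled means whose Gram matrix has all eigenvalues in $[d/2,3d/2]$, such that with probability $1-o_k(1)$ some KKT point has test error $1-o_k(1)$. This point is a local minimum of \eqref{eq:mm} at width $k$, and $\norm\btheta^2=\Theta(k/\sqrt d)$.
\item[(ii)] Suppose that for every nonconstant affine function $f$, at least $\beta k$ means have $y^{(q)}f(\bmu_q)\le0$. If $n\le d$ and both labels occur in the sample, then almost surely some KKT point has test error at least $\beta/2$.
\end{enumerate}
\end{theorem}

For $d=k^9$, Theorem~\ref{thm:gen} gives any fixed accuracy from $O(k^{3/2})$ samples. Part (i) shows that this bound and the norm bound are both sharp up to constants.

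Part (i) also settles the comparison with linear classifiers. After removing an event of probability $e^{-\Omega(d/k)}$, its distribution has $\norm\bx\le2\sqrt d$ and is linearly separable with margin $\Omega(\sqrt{d/k})$. The removal changes the law of the sample by $o(1)$. The standard margin bound \cite{bm} shows that the max-margin linear classifier has error $O(\sqrt{k/n})=o(1)$, while a KKT point on the same sample is almost always wrong.

For an instance of part (ii), take $k=\lfloor d/\ln^3d\rfloor$ independent uniform means in a subspace of dimension $\lfloor k/100\rfloor$, with independent uniform labels. With high probability $p=\tilde O(\sqrt d)$, and the hypothesis holds with $\beta=1/4$ by Sauer's lemma and Hoeffding's inequality. At the sample size $n=\lceil k\ln^2d\rceil$ of \cite{frei}, some KKT point then has error at least $1/8$.

\subsection{Proof idea}

Write $\bar\bx=(\bx,1)/\sqrt d$. After rescaling, the KKT conditions take the form
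\begin{equation}\label{eq:kkt}
\cn_\btheta(\bx)=\sum_js_ja_j\,\phi(s_j\ip{\bg_j,\bar\bx}),\qquad \bg_j=\sum_ic_{ij}y_i\bar\bx_i,\qquad\norm{\bg_j}=1,\qquad c_{ij}=\lambda_i\phi'_{ij}.
\end{equation}
Here $s_j\in\{\pm1\}$, $a_j>0$, and $\phi'_{ij}\in[0,1]$ is a subgradient of $\phi$ at the preactivation $s_j\ip{\bg_j,\bar\bx_i}$. The multipliers $\lambda_i\ge0$ vanish unless $y_i\cn_\btheta(\bx_i)=1$. Moreover,
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_ja_j=\sum_i\lambda_i=\tfrac12\sqrt d\,\norm\btheta^2 .
\end{equation}

The argument of \cite{frei} bounds the interference between clusters term by term, which is where \eqref{eq:old} enters. We bound $\Lambda$ without estimating this interference. If some neuron is active on an entire cluster, its coefficients there equal the multipliers, and $\norm{\bg_j}=1$ forces their sum to be $O(1)$. On any other cluster, every neuron is inactive at some point, so its output there comes from the noise alone. Complementary slackness then shows that these clusters carry at most a $1-\alpha/6$ fraction of $\Lambda$. Hence $\Lambda=O(k)$, which already gives generalization from $O(k^2)$ samples by a margin bound. The sharper bound \eqref{eq:err} comes from a symmetrization argument carried out within the clusters.

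In Theorem~\ref{thm:overfit}(i), each cluster has its own neuron. This neuron uses the training noise to be exactly zero on about half of the clusters with the opposite label. On fresh points of those clusters it is slightly positive, and together these small errors outweigh the correct neuron.

\section{Robustness}\label{sec:rob}

As in \cite{frei}, a network is \emph{$\sqrt d$-robust} if, for every radius $o(\sqrt d)$, its sign is constant on the ball of that radius around a fresh example with probability $1-o(1)$. The network $\sum_qy^{(q)}\phi(4\ip{\bmu_q,\bx}/d-2)$ from \cite{frei} remains accurate and $\sqrt d$-robust well beyond \eqref{eq:old}. Indeed, if $p\le d/8$ and $|\ip{\bmu_q,\bxi}|\le d/8$ for all $q$, then exactly the correct neuron is active within distance $\sqrt d/8$ of the example. KKT points behave differently.

\begin{theorem}\label{thm:attack}
Suppose that Assumption~\ref{ass} holds and $n\ge kL$. There is a vector $\bz$, independent of the sample, with
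\begin{equation}\label{eq:radius}
\norm\bz\le C\left(\frac1\gamma\sqrt{\frac dk}+(p+1)\sqrt{\frac kd}+\sigma\sqrt{kL_\epsilon}\right),
\end{equation}
such that with probability at least $1-\delta$ over the sample, every KKT point satisfies
\[
\Pr_{(\bx,y)\sim\cd}\big[y\,\cn_\btheta(\bx-y\bz)\le-1\big]\ge1-\epsilon .
\]
\end{theorem}

Under the hypotheses of \cite[Theorem 4.2]{frei}, the first term dominates and we recover their bound. For constant $\gamma$, the perturbation has size $o(\sqrt d)$ whenever $k\to\infty$ and
\[
\sqrt k\,\big(p+\sigma\sqrt{dL_\epsilon}+1\big)=o(d).
\]
Thus the factor $k$ in \eqref{eq:old} is replaced by $\sqrt k$. For the two standard choices of means, the last two terms of \eqref{eq:radius} can be removed if we only ask to flip one class.

\begin{theorem}\label{thm:generic}
Suppose that the means are random, or that they are orthogonal and $\sigma=1$. Assume $CL/\epsilon^2\le k\le c_0d/L$ and $n\ge kL$, with absolute constants. Let $\bz=\frac{C}{\gamma\epsilon k}\sum_qy^{(q)}\bmu_q$. With probability at least $1-\delta$ over the means and the sample,
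\[
\norm\bz=O\Big(\frac1{\gamma\epsilon}\sqrt{\frac dk}\Big),
\]
and for every KKT point there is a sign $s\in\{\pm1\}$ with $\Pr_{(\bx,y)\sim\cd}[s\,\cn_\btheta(\bx+s\bz)>0]\ge1-\epsilon$.
\end{theorem}

In words, adding $\bz$ or $-\bz$ makes the network predict one label almost everywhere. Its robust accuracy at radius $\norm\bz$ is therefore at most $\epsilon$ above that of the best constant classifier.

\begin{example}
Take random or orthogonal means with balanced labels, $\sigma=1$, $n=d^3$, and $k$ a small constant times $d/\ln d$. Fix $\epsilon$ and $\delta$. Every KKT point has test error $o(1)$, yet a perturbation of size $O(\sqrt{\ln d})$ lowers its accuracy to at most $1/2+\epsilon$. For these families of distributions, the best bound in \cite{frei} is $\tilde O(d^{1/4})$.
\end{example}

For arbitrary means, the term $p\sqrt{k/d}$ in \eqref{eq:radius} is necessary.

\begin{theorem}\label{thm:robust}
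Let $\sigma\le d^{-2}$ and $n=\lceil k\ln^2d\rceil$. In each case below there are means with balanced labels for which the stated KKT point exists with probability $1-o_d(1)$ and has test error $o_d(1)$.
\begin{enumerate}
\item[(i)] Let $h\le d/16$ be a power of two, $k=6h$, and $8/\sqrt h\le\vartheta\le1/8$. The means satisfy Assumption~\ref{ass} with $\alpha=1/4$, and $p=\Theta(\vartheta d/\sqrt k)$. With probability at least $1/3-o_d(1)$ over a fresh example, the KKT point is correct on the entire ball of radius $\vartheta\sqrt d/9=\Theta(p\sqrt{k/d})$ around it.
\item[(ii)] Let $d$ be a power of two. There are $k=\Theta(d^2)$ means, they are not linearly separable, and $p=O(\sqrt{d\ln d})$. The KKT point is $\sqrt d$-robust.
\end{enumerate}
\end{theorem}

As $\vartheta$ varies in part (i), $p$ ranges from order $d/k$, where the second term of \eqref{eq:radius} overtakes the first, to order $d/\sqrt k$, where it reaches $\sqrt d$.

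\subsection{Proof ideas}

\subsubsection{Theorem~\ref{thm:attack}}
The output in \eqref{eq:kkt} is nondecreasing in each $\ip{\bg_j,\bar\bx}$, and all these quantities increase along a separating direction. Consider a fresh negative example. After a short step in that direction, it dominates every training point of its cluster, neuron by neuron. Complementary slackness then shows that the output is at least $-1$. All positive neurons are now active, so a second short step makes the output positive.

\subsubsection{Theorem~\ref{thm:generic}}
Let $M=\sum_{i,j}a_jc_{ij}$, and let $\pi$ be the law of a point from a new, unseen cluster. By symmetrizing over whole clusters, we show that the outputs on each class are distributed like the outputs under $\pi$, up to an error $O(M/k)$. Since the two classes receive opposite signs, the output under $\pi$ has size $O(M/k)$. Now $\pi$ is symmetric and $\phi(t)-\phi(-t)=t$. These facts bound the Lipschitz constant of the network by $O(M/k)$. They also show that the mean outputs at $\bx\pm\eta\sum_qy^{(q)}\bmu_q$ differ by $\Omega(\eta M)$. The unknown scale $M$ cancels, and $\eta=O(1/k)$ suffices.

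\subsubsection{Theorem~\ref{thm:robust}}
We start from clusters with slightly negative correlations, for which one neuron per cluster is a KKT point. We then add clusters on which many of these neurons are weakly active. The new points have large margin, so their multipliers vanish and the KKT conditions are unaffected.

\section{Discussion}\label{sec:disc}

Generalization and non-robustness of all KKT points persist until the number of clusters is almost linear in the dimension. Three questions remain. First, for random means with $k\gg\sqrt d$, we do not know whether $\tilde O(k)$ samples suffice. Second, Theorem~\ref{thm:generic} flips one class, and for both classes we only have the larger radius \eqref{eq:radius}. Third, our counterexamples use designed means, so the conjecture of \cite{frei} remains open for $k\gg d$ random means. We also do not claim that gradient flow from a random initialization reaches the KKT points we construct.

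\appendix

\section{Proof of Theorem~\ref{thm:gen}}

Write $\bx_i=\bmu_{q(i)}+\bxi_i$ and $I_q=\{i\in[n]:q(i)=q\}$. Put $\bar\bmu_q=(\bmu_q,1)/\sqrt d$ and $\bar\bxi_i=(\bxi_i,0)/\sqrt d$, so that $\bar\bx_i=\bar\bmu_{q(i)}+\bar\bxi_i$.

\subsection{Properties of the sample}

Following \cite{vc}, we introduce a ghost sample. For $i\in[n]$, let $\bx_{n+i}$ be a point with independent noise from the same cluster as $\bx_i$. Vectors indexed by $[n]$ are extended by zeros to $[2n]$. On $\R^{2n}$ consider the dual pair of norms
\[
\norm\bc_{1,2}^2=\sum_q\Big(\sum_{i:q(i)=q}|c_i|\Big)^2,\qquad\norm\bc_{\infty,2}^2=\sum_q\max_{i:q(i)=q}c_i^2 .
\]
A \emph{transversal} is a set with at most one index from each cluster. The unit ball of $\norm\cdot_{1,2}$ is the convex hull of the Euclidean unit vectors supported on transversals. To see this, move the whole mass of each cluster to one index, chosen with probability proportional to $|c_i|$, and keep the sign of $c_i$.

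Let $\Xi$ be the matrix with columns $\bar\bxi_1,\dots,\bar\bxi_{2n}$, and $\Xi_A$ its restriction to the columns in $A$. Let $V$ be the span of the $\bar\bmu_q$ and the last coordinate vector, and let $P$ be the orthogonal projection onto $V$. Set $\tau=C\sigma\sqrt{kL/d}$. We choose $c_0$ so that $\tau\le\alpha^2/48$.

\begin{lemma}\label{lem:rip}
Let $\mathcal E$ be the event that $\norm{P\Xi_A}\le\tau$ and $\norm{\Xi_A^\top\Xi_A-\sigma^2I}\le\tau$ for all $A\subseteq[2n]$ with $|A|\le2k$. Given the cluster indices, $\Pr[\mathcal E]\ge1-\delta/16$. On $\mathcal E$, all $\bc\in\R^{2n}$ and $\bh\in V$ satisfy
\[
\norm{P\Xi\bc}\le\tau\norm\bc_{1,2},\qquad\norm{\Xi^\top\bh}_{\infty,2}\le\tau\norm\bh,\qquad\norm{(\Xi^\top\Xi-\sigma^2I)\bc}_{\infty,2}\le\tau\norm\bc_{1,2}.
\]
\end{lemma}
\begin{proof}
Except with probability $4e^{-t^2/2}$, an $a\times b$ standard Gaussian matrix $\Gamma$ has $\norm\Gamma\le\sqrt a+\sqrt b+t$ and $\norm{\Gamma^\top\Gamma/a-I}\le C\max\{\nu,\nu^2\}$, where $\nu=(\sqrt b+t)/\sqrt a$ \cite[Sections 4.6 and 7.3]{versh}. Take $t=C\sqrt{kL}$ and a union bound over the at most $(2n+1)^{2k}$ sets $A$. Since $\dim V\le k+1$, $\sigma\le1$ and $\sigma^2kL\le d$, this gives the probability bound.

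The first inequality follows by convexity from the case of a transversal, and the second is its dual. For the third, test against a vector in the unit ball of $\norm\cdot_{1,2}$ and use convexity in both arguments. The union of two transversals has at most $2k$ elements.
\end{proof}

We also need entrywise bounds when $n\ge k$. Let $\zeta=C\sigma\sqrt{L_\epsilon/d}$. By Gaussian tail bounds and a union bound, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:pair}
\norm{\bar\bxi_i}\le2,\qquad|\ip{\bar\bmu_q,\bar\bxi_i}|\le\zeta,\qquad|\ip{\bar\bxi_{i'},\bar\bxi_i}|\le\zeta\qquad\text{for all $q$ and all $i\ne i'$ in $[n]$.}
\end{equation}
Call a fresh point $\bmu_r+\bxi$ \emph{typical} if $|\ip{\bar\bmu_q,\bar\bxi}|\le\zeta$ and $|\ip{\bar\bxi_i,\bar\bxi}|\le\zeta$ for all $q$ and all $i\in[n]$. Given \eqref{eq:pair}, a fresh point is typical with probability at least $1-\epsilon$.

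\subsection{Consequences of the KKT conditions}

We first justify \eqref{eq:kkt} and \eqref{eq:Lambda}. Denote the Lagrange multipliers by $\lambda_i/\sqrt d$. Stationarity in $(\bw_j,b_j)$ reads $(\bw_j,b_j)=v_j\bg_j$. Neurons with $v_j=0$ therefore vanish, and we discard them. Since $\phi(t)=\phi'(t)t$ for every subgradient, stationarity in $v_j$ reads $v_j=v_j\norm{\bg_j}^2$. Setting $s_j=\operatorname{sign}(v_j)$ and $a_j=\sqrt d\,v_j^2$ gives \eqref{eq:kkt}. Then $\sum_i\lambda_i=\sum_i\lambda_iy_i\cn_\btheta(\bx_i)=\sum_ja_j\norm{\bg_j}^2$ gives \eqref{eq:Lambda}. These steps are reversible: a feasible network of the form \eqref{eq:kkt}, with multipliers as described there, comes from a KKT point.

Fix a KKT point and define
\[
\rho_{qj}=\sum_{i\in I_q}c_{ij},\qquad\rho_j=\sum_q\rho_{qj},\qquad M_i=\sum_ja_jc_{ij},\qquad M=\sum_iM_i=\sum_ja_j\rho_j .
\]
Let $\bc_j=(y_ic_{ij})_i$ and $\bh_j=\sum_q\rho_{qj}y^{(q)}\bar\bmu_q$. Then $\bg_j=\bh_j+\Xi\bc_j$, and for $i\in[2n]$,
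\begin{equation}\label{eq:dec}
\ip{\bg_j,\bar\bx_i}=\ip{\bg_j,\bar\bmu_{q(i)}}+\sigma^2y_ic_{ij}+e_{ij},\qquad\text{where }(e_{ij})_i=\Xi^\top\bh_j+(\Xi^\top\Xi-\sigma^2I)\bc_j .
\end{equation}
Put $E_{qj}=\max_{i:q(i)=q}|e_{ij}|$ and $K=\sqrt{2/\alpha}$.

\begin{lemma}\label{lem:neuron}
On $\mathcal E$, every neuron satisfies
\[
\norm{\bh_j}\le K,\qquad\norm{\bc_j}_{1,2}\le K,\qquad\sigma^2\norm{\bc_j}^2\le1-\alpha/3,\qquad\sum\nolimits_qE_{qj}^2\le(2K\tau)^2 .
\]
\end{lemma}
\begin{proof}
Assumption~\ref{ass} gives $\norm{\bh_j}^2\ge\alpha\norm{\bc_j}_{1,2}^2$. By Lemma~\ref{lem:rip} and $3\tau/\alpha\le1/2$,
\[
1=\norm{\bg_j}^2\ge\norm{\bh_j}^2+\sigma^2\norm{\bc_j}^2-2\tau\norm{\bh_j}\norm{\bc_j}_{1,2}-\tau\norm{\bc_j}_{1,2}^2\ge\tfrac12\norm{\bh_j}^2+\sigma^2\norm{\bc_j}^2 .
\]
This proves the first two bounds. As $\norm{\bh_j}^2\ge\alpha\sigma^2\norm{\bc_j}^2$, it also gives $\sigma^2\norm{\bc_j}^2\le(1+\alpha/2)^{-1}\le1-\alpha/3$. The last bound follows from the first two and Lemma~\ref{lem:rip}.
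\end{proof}

By \eqref{eq:Lambda}, the next lemma proves the norm bound in the theorem.

\begin{lemma}\label{lem:norm}
On $\mathcal E$, we have $\Lambda\le\Lambda_0:=6Kk/\alpha$.
\end{lemma}
\begin{proof}
Call a cluster $q$ \emph{covered} if some neuron $j$ has positive preactivation at every point of $I_q$. In that case $\sum_{i\in I_q}\lambda_i=\rho_{qj}\le K$.

Let $q$ be uncovered, and let $j$ be a neuron with $s_j=y^{(q)}$. Its preactivation is nonpositive at some point of $I_q$, so \eqref{eq:dec} gives $s_j\ip{\bg_j,\bar\bmu_q}\le E_{qj}$. Its preactivation at any $i\in I_q$ is thus at most $\sigma^2c_{ij}+2E_{qj}$. Neurons of the other sign contribute nonpositively to $y_i\cn_\btheta(\bx_i)$. Therefore
\[
\lambda_i=\lambda_iy_i\cn_\btheta(\bx_i)\le\sum_{j:s_j=y_i}a_jc_{ij}\,s_j\ip{\bg_j,\bar\bx_i}\le\sum_ja_jc_{ij}(\sigma^2c_{ij}+2E_{qj}).
\]
Sum over all clusters, and apply Cauchy--Schwarz and Lemma~\ref{lem:neuron}:
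\[
\Lambda\le Kk+\sum_ja_j\Big(\sigma^2\norm{\bc_j}^2+2\sum_q\rho_{qj}E_{qj}\Big)\le Kk+\Big(1-\frac\alpha3+4K^2\tau\Big)\Lambda\le Kk+\Big(1-\frac\alpha6\Big)\Lambda.\qedhere
\]
\end{proof}

We now bound the total coefficient mass $M$.

\begin{lemma}\label{lem:cluster}
Fix $q$. If numbers $D_j\ge0$ satisfy $y_i\ip{\bg_j,\bar\bx_i}\ge\rho_{qj}-D_j$ for all $j$ and all $i\in I_q$, then $\sum_{i\in I_q}M_i\le1+\sum_ja_jD_j$.
\end{lemma}
\begin{proof}
We may assume that some $i\in I_q$ has $\lambda_i>0$, and hence $y_i\cn_\btheta(\bx_i)=1$. It suffices to show that each neuron contributes at least $a_j(\rho_{qj}-D_j)$ to this value. If $s_j=y_i$, use $\phi(t)\ge t$. If $s_j=-y_i$, the contribution is $a_j\min\{0,y_i\ip{\bg_j,\bar\bx_i}\}$, so we only need $\rho_{qj}\le D_j$. This is clear when $\rho_{qj}=0$. Otherwise $\phi'_{i'j}>0$ for some $i'\in I_q$, and then $\rho_{qj}-D_j\le y_{i'}\ip{\bg_j,\bar\bx_{i'}}\le0$.
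\end{proof}

\begin{lemma}\label{lem:mass}
On $\mathcal E$, we have $M\le M_*:=Ck(1+\chi+\tau\sqrt k)$.
\end{lemma}
\begin{proof}
We always have $M\le K\sqrt k\Lambda_0$, so assume $\chi<\sqrt k$. Then \eqref{eq:chi} holds. For $\bs\in\{\pm1\}^k$ it gives $\norm{\sum_qs_q\bar\bmu_q}^2=\bs^\top G\bs\le3k$. Consequently $\sum_q|\ip{\Xi\bc_j,\bar\bmu_q}|\le\sqrt{3k}\,\norm{P\Xi\bc_j}\le\sqrt{3k}\,K\tau$.

By \eqref{eq:dec}, Lemma~\ref{lem:cluster} applies with $D_{qj}=|\ip{\bh_j,\bar\bmu_q}-y^{(q)}\rho_{qj}|+|\ip{\Xi\bc_j,\bar\bmu_q}|+E_{qj}$. By \eqref{eq:chi} and Lemma~\ref{lem:neuron}, $\sum_qD_{qj}\le\rho_j/2+K\chi+4K\tau\sqrt k$. Summing over $q$ yields $M\le k+M/2+K(\chi+4\tau\sqrt k)\Lambda_0$.
\end{proof}

Finally, let $\omega=(p+1)/d+3\zeta$. If \eqref{eq:pair} holds, expanding $\bg_j$ shows that for $i\in I_r$ and for typical $\bx$ from cluster $r$,
\begin{equation}\label{eq:approx}
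\big|y^{(r)}\ip{\bg_j,\bar\bx_i}-\rho_{rj}-c_{ij}\norm{\bar\bxi_i}^2\big|\le\omega\rho_j,\qquad\big|y^{(r)}\ip{\bg_j,\bar\bx}-\rho_{rj}\big|\le\omega\rho_j .
\end{equation}

\subsection{Bounding the test error}

Let $r_i$ be independent uniform signs, and let $\Rad(T)=\E\sup_{\bt\in T}|\sum_ir_it_i|$. We use two standard facts \cite[Theorems 4.12 and 4.7]{lt}.
\begin{itemize}
\item \emph{Contraction.} Replacing each $t_i$ by $\psi_i(t_i)$, where $\psi_i$ is $1$-Lipschitz and $\psi_i(0)=0$, multiplies the $L^a$ norm of the supremum by at most $2$, for every $a\ge1$.
\item \emph{Concentration.} If $T$ lies in the ball of radius $R$ and $t\ge1$, the supremum exceeds $\Rad(T)+CR\sqrt t$ with probability at most $e^{-t}$. Hence $N\ge2$ such sets satisfy $\Rad(\bigcup_lT_l)\le\max_l\Rad(T_l)+CR\sqrt{\ln N}$.
\end{itemize}

\begin{lemma}\label{lem:offset}
Let $T\subseteq\R^{2n}$ and let $\psi_i$ be $1$-Lipschitz. Let $T'$ be the set of vectors $(\psi_i(\beta_{q(i)}+t_i)-\psi_i(\beta_{q(i)}))_i$ with $\bt\in T$ and $\bbeta\in[-B,B]^k$. If $T'$ lies in the ball of radius $R$, then
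\[
\Rad(T')\le2\Rad(T)+CR\sqrt{k\ln(3+nB/R)}.
\]
\end{lemma}
\begin{proof}
Rounding $\bbeta$ to a grid of spacing $R/n$ changes each signed sum by at most $4R$. Apply contraction at each of the at most $(2+2nB/R)^k$ grid points, and then the bound for unions.
\end{proof}

We now prove \eqref{eq:err}. We may assume $n\ge CkL$, since the bound is trivial otherwise. By the Chernoff bound, with probability at least $1-\delta/4$ every cluster has $n/(2k)\le|I_q|\le2n/k$. We condition on cluster indices with this property.

\paragraph{A symmetric class.} Define
\[
T=\big\{\Xi^\top\bh+(\Xi^\top\Xi-\sigma^2I)\bc\ :\ \bh\in V,\ \norm\bh\le K,\ \bc\in\R^{2n},\ \norm\bc_{1,2}\le K\big\}.
\]
Let $\mathcal H$ be the set of vectors $F\in\R^{2n}$ of the form $F_i=\sum_jz_j\phi(\beta_{q(i)j}+t_{ij})$, where $\sum_j|z_j|\le\Lambda_0$, $|\beta_{qj}|\le2$ and $(t_{ij})_i\in T$. With $\psi(t)=\min\{1,\phi(1-t)\}$, put
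\[
U=\sup_{F\in\mathcal H}\sum_{i\le n}\big(\psi(y_iF_{n+i})-\psi(y_iF_i)\big).
\]
Exchanging $\bxi_i$ and $\bxi_{n+i}$ preserves the joint law and the event $\mathcal E$, and it exchanges the corresponding coordinates of $\mathcal H$. So to bound $U$ on $\mathcal E$, we may multiply its $i$th summand by $r_i$.

On $\mathcal E$, every $\bt\in T$ has $\norm\bt_{\infty,2}\le2K\tau$. Thus $T$ lies in the ball of radius $R=4K\tau\sqrt{n/k}+1/k$. Moreover, $T$ is the convex hull of at most $(2n)^k$ of its subsets, one for each maximal transversal supporting $\bc$. Each subset lies in a subspace of dimension at most $2k+1$, so its $\Rad$ is at most $R\sqrt{2k+1}$. Hence $\Rad(T)\le CR\sqrt{kL}$.

For $F\in\mathcal H$ let $F^0_q=\sum_jz_j\phi(\beta_{qj})$, so that $|F^0_q|\le2\Lambda_0$. By Lemma~\ref{lem:offset} for $\phi$, the set of vectors $(F_i-F^0_{q(i)})_i$ has $\Rad$ at most $C\Lambda_0R\sqrt{kL}$. Apply the lemma again, with $\psi_i(t)=\psi(y_it)$, $B=2\Lambda_0$ and radius $\sqrt{2n}$. It shows that the set of vectors $(\psi(y_iF_i)-\psi(y_iF^0_{q(i)}))_i$ has $\Rad$ at most $C(\Lambda_0R+\sqrt n)\sqrt{kL}$. The subtracted terms cancel in $U$. By concentration,
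\begin{equation}\label{eq:U}
\Pr[\mathcal E\text{ and }U>U_*]\le\delta/16,\qquad\text{where }U_*=C\big(\sqrt{nkL}+\sigma L\sqrt{nk^3/d}\big).
\end{equation}

\paragraph{Comparison with the ghost sample.} Let $\epsilon_*=4(U_*+\sigma^2M_*+4)/n$. Let $\mathcal B$ be the event that some KKT point has error above $\epsilon_*$, and on $\mathcal B$ fix such a point. In expectation it misclassifies at least $\epsilon_*n/2\ge8$ ghost points. By Chebyshev's inequality, it misclassifies at least $\epsilon_*n/4$ of them with probability at least $1/2$.

Suppose that this happens and that $\mathcal E$ holds. Set $F_i=\sum_js_ja_j\phi(s_j\ip{\bg_j,\bar\bmu_{q(i)}}+s_je_{ij})$. Lemmas~\ref{lem:neuron} and~\ref{lem:norm} give $F\in\mathcal H$. By \eqref{eq:dec}, $F_i=\cn_\btheta(\bx_i)$ at ghost points, and $|F_i-\cn_\btheta(\bx_i)|\le\sigma^2M_i$ at training points. The training margins are at least $1$, so $U\ge\epsilon_*n/4-\sigma^2M_*>U_*$.

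By \eqref{eq:U} and Lemma~\ref{lem:rip}, $\Pr[\mathcal B]/2\le\delta/16+\delta/16$. Since $n\ge k$, the terms $\sigma^2k/n$ and $\sigma^2\tau k^{3/2}/n$ in $\epsilon_*$ are absorbed by the first two terms of \eqref{eq:err}. This proves \eqref{eq:err}.

\paragraph{The last claim.} Under the additional hypotheses, $\chi=0$ and $\tau\sqrt k=O(1)$, so $M=O(k)$. For small $c_0$ we get $\zeta M\le1/16$ and $\omega M=O(1)$. Assume \eqref{eq:pair}. By \eqref{eq:approx}, Lemma~\ref{lem:cluster} applies with $D_j=\omega\rho_j$, and gives $\sum_{i\in I_r}M_i=O(1)$ for every $r$. As $|I_r|\ge n/(2k)$, some $i\in I_r$ has $M_i\le1/16$. For typical $\bx$ from cluster $r$,
\[
|\cn_\btheta(\bx)-\cn_\btheta(\bx_i)|\le\sum_ja_j|\ip{\bg_j,\bar\bxi-\bar\bxi_i}|\le4\zeta M+4M_i\le\tfrac12 ,
\]
so $\bx$ is classified correctly. The failure probabilities in this appendix sum to less than $\delta$. \qed

\section{Proof of Theorem~\ref{thm:overfit}}

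\subsection{Part (i)}

Let $h=k/2=4^s$ and $H=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes s}$. This is a symmetric sign matrix with $H^2=hI$ and all row sums equal to $\sqrt h$. Put $\kappa=1/(2\sqrt h)$, and choose means with Gram matrix $d\,\Gamma$, where
\[
\Gamma=\begin{pmatrix}I&\kappa H\\\kappa H&I\end{pmatrix}
\]
and the two blocks are the two classes. The eigenvalues of $\Gamma$ are $1/2$ and $3/2$. Let $B(q)=\{r:\Gamma_{qr}=\kappa\}$, a set of $(h+\sqrt h)/2$ clusters. For distinct $q,q'$ with the same label, orthogonality of the rows of $H$ gives
\begin{equation}\label{eq:had}
\sum_{r\in B(q)}\Gamma_{q'r}=\kappa\sum_r\frac{1+H_{qr}}2H_{q'r}=\frac14 .
\end{equation}

Let $\ell=n/k=\sqrt h/8$ and $\ell_q=|I_q|$. With probability $1-o(1)$, we have $|\ell_q-\ell|\le\ell^{2/3}$ for all $q$, and every $\ip{\bar\bx_i,\bar\bx_{i'}}$ is within $k^{-4}$ of its \emph{ideal} value $\Gamma_{q(i)q(i')}+\mathbf 1[i=i']$. The second property holds because $d\ge k^9$ makes each failure probability $e^{-\Omega(k)}$. Likewise, with probability $1-o(1)$, a fresh point $\bx$ from cluster $r$ has all $\ip{\bar\bx_i,\bar\bx}$ within $k^{-4}$ of the ideal values $\Gamma_{q(i)r}$.

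Let $S_q=I_q\cup\bigcup_{r\in B(q)}I_r$. Define $\bW_q=\sum_{i\in S_q}\beta_{qi}\bar\bx_i$ by the linear equations $\ip{\bW_q,\bar\bx_i}=\mathbf 1[i\in I_q]$ for $i\in S_q$. Our network is $\cn(\bx)=\sum_qy^{(q)}\phi(\ip{\bW_q,\bar\bx})$.

\paragraph{Ideal inner products.} Put $t_r=1/(\ell_r+1)=1/\ell+O(\ell^{-4/3})$. Substitution shows that the solution is $\beta_{qi}=A_q/\ell_q$ on $I_q$, and $\beta_{qi}=-\kappa A_qt_r$ on $I_r$ for $r\in B(q)$, where
\[
A_q=\Big(1+\frac1{\ell_q}-\kappa^2\sum_{r\in B(q)}(1-t_r)\Big)^{-1}=\frac87+o(1).
\]
Also $\norm{\bW_q}^2=\sum_{i\in I_q}\beta_{qi}=A_q$. The remaining values of $\ip{\bW_q,\bar\bx}$ are as follows.
\begin{itemize}
\item At any point of a cluster $r\notin B(q)$ with the opposite label, the value is $-\kappa A_q$.
\item At any point of a cluster $q'\ne q$ with the same label, it is $-\kappa A_q\sum_{r\in B(q)}(1-t_r)\Gamma_{q'r}$. This equals $-\kappa A_q(1/4+o(1))$, by \eqref{eq:had} and $\kappa h\ell^{-4/3}=o(1)$.
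\item At a fresh point of cluster $q$, it is $1-A_q/\ell_q$.
\item At a fresh point of a cluster $r\in B(q)$, it is $\kappa A_qt_r$.
\end{itemize}
A fresh example therefore has
\[
y\,\cn(\bx)=1-\frac h2\cdot\kappa\cdot\frac87\cdot\frac1\ell+o(1)=1-\frac{16}7+o(1)<0.
\]

\paragraph{Actual inner products.} The ideal Gram matrix on $S_q$ has least eigenvalue at least $1$, so the ideal coefficient vector has squared norm at most $A_q$. The actual Gram matrix differs from it by at most $nk^{-4}$ in operator norm. Hence the coefficient vector moves by $O(k^{-5/2})$ in norm, each preactivation by $O(k^{-7/4})$, and the output by $O(k^{-3/4})$. All ideal coefficients have magnitude $\Omega(1/k)$, and the negative preactivations above have magnitude $\Omega(k^{-1/2})$. So these quantities change by factors $1+o(1)$. In particular, every training margin is exactly $1$, and the test error is $1-o(1)$.

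\paragraph{The KKT conditions.} Take $s_q=y^{(q)}$, $a_q=\norm{\bW_q}$, $\bg_q=s_q\bW_q/a_q$, and $\lambda_i=\beta_{qi}/a_q$ for $i\in I_q$. For $i\in S_q\setminus I_q$ the preactivation is zero, and we choose $\phi'_{iq}=|\beta_{qi}|/(a_q\lambda_i)=(1+o(1))\kappa\in(0,1)$. Outside $S_q$ the preactivation is negative. Thus \eqref{eq:kkt} holds, with $\Lambda=\Theta(k)$.

For local minimality, let $\btheta'$ be a nearby feasible point and let $\bW'_q=\sqrt d\,|v'_q|(\bw'_q,b'_q)$. The output weights and the nonzero preactivations keep their signs. At the zero preactivations we have $y_i=-s_q$ and can use $-\phi(t)\le-\phi'_{iq}t$. Therefore
\[
\Lambda\le\sum_i\lambda_iy_i\cn_{\btheta'}(\bx_i)\le\sum_qs_q\ip{\bW'_q,\bg_q}\le\sum_q\norm{\bW'_q}\le\tfrac12\sqrt d\,\norm{\btheta'}^2 .
\]
By \eqref{eq:Lambda}, $\norm{\btheta'}\ge\norm\btheta$. \qed

\subsection{Part (ii)}

Since $n\le d$, the inputs are almost surely linearly independent, so a linear function fits the labels. Problem \eqref{eq:mm} is then feasible at width $2$. It has a global minimizer, which is a KKT point because every feasible point satisfies the Mangasarian--Fromovitz constraint qualification \cite[Lemma C.7]{lyuli}. As both labels occur, the network equals $\phi(f_1)-\phi(f_2)$ for affine functions $f_1,f_2$.

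The network is positive on $\{f_1>\max\{0,f_2\}\}$ and negative on $\{f_2>\max\{0,f_1\}\}$, and it is zero elsewhere. These two sets are open, convex, nonempty and disjoint. So some affine $f$ is positive on the first and negative on the second. If $y^{(q)}f(\bmu_q)\le0$, then a fresh point of cluster $q$ has $y^{(q)}f(\bx)\le0$ with probability at least $1/2$, and every such point is misclassified. \qed

\section{Proof of Theorem~\ref{thm:attack}}

Let $\bh$ be the point of least norm in the convex hull of the vectors $y^{(q)}\bmu_q$. Assumption~\ref{ass} gives $\norm\bh^2\ge\alpha d/k$. The vector $\bu=d\bh/\norm\bh^2$ then satisfies $\norm\bu\le\sqrt{kd/\alpha}$ and $y^{(q)}\ip{\bu,\bmu_q}\ge d$ for all $q$. Define
\[
\nu=2\Big(\frac5{\gamma k}+\omega\Big),\qquad\bz=2(2\omega+\nu)\bu .
\]
This vector satisfies \eqref{eq:radius}.

With probability at least $1-\delta$, every $I_q$ is nonempty, \eqref{eq:pair} holds, and $|\ip{\bu,\bxi_i}|\le\sigma\norm\bu\sqrt{2L}\le d/2$ for all $i$. Fix such a sample and a KKT point. Adding $\bz$ to an input increases $\ip{\bg_j,\bar\bx}$ by
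\begin{equation}\label{eq:shift}
\frac1d\sum_ic_{ij}y_i\ip{\bx_i,\bz}\ge(2\omega+\nu)\rho_j .
\end{equation}

Negating all labels and the network exchanges the classes and negates $\bz$. So it suffices to treat a typical point $\bx$ from a cluster $r\in Q_-$. Let $\Psi(\bt)=\sum_js_ja_j\phi(s_jt_j)$, which is nondecreasing in each coordinate, and let $\beta_j=\omega\rho_j-\rho_{rj}$. By \eqref{eq:approx} and \eqref{eq:shift},
\begin{equation}\label{eq:dom}
\ip{\bg_j,\bar\bx_i}\le\beta_j\ \text{ for all }i\in I_r,\qquad\ip{\bg_j,\overline{\bx+\bz}}\ge\beta_j+\nu\rho_j .
\end{equation}
We make three observations.

First, $\Psi(\bbeta)\ge-1$. If some $i\in I_r$ has $\lambda_i>0$, then $\Psi(\bbeta)\ge\cn_\btheta(\bx_i)=-1$. Otherwise all $\rho_{rj}$ vanish, and $\Psi(\bbeta)\ge\Psi(0)=0$.

Second, $\beta_j\ge0$ whenever $s_j=1$. This is clear if $\rho_{rj}=0$. Otherwise $\phi'_{ij}>0$ for some $i\in I_r$, and $0\le\ip{\bg_j,\bar\bx_i}\le\beta_j$.

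Third, the sum $M_+=\sum_{j:s_j=1}a_j\rho_j$ is at least $2/\nu$. By averaging, some $q\in Q_+$ has $\sum_{j:s_j=1}a_j\rho_{qj}\le M_+/(\gamma k)$. For $i\in I_q$, feasibility, \eqref{eq:approx} and $\norm{\bar\bxi_i}\le2$ give
\[
1\le\sum_{j:s_j=1}a_j(5\rho_{qj}+\omega\rho_j)\le\nu M_+/2 .
\]

Combining these with \eqref{eq:dom} gives $\cn_\btheta(\bx+\bz)\ge\Psi(\bbeta)+\nu M_+\ge1$. \qed

\section{Proof of Theorem~\ref{thm:generic}}

In the orthogonal case, rotation invariance lets us take the means to be a uniformly random orthogonal family. All clusters appear in the sample except with probability $ke^{-n/k}\le\delta/8$. We condition on cluster indices for which they do.

\subsection{Comparison with an unseen cluster}

Let $\pi$ be the law of $\bmu'+\bxi'$, where $\bxi'\sim\mathsf N(0,\sigma^2I_d)$ and $\bmu'$ is independent and uniform on a sphere of radius $\sqrt d$. For random means this is the sphere of $\R^d$. For orthogonal means it is the sphere of their orthogonal complement, which has dimension at least $d/2$. The law $\pi$ is symmetric, and
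\begin{equation}\label{eq:pi}
\E_\pi|\ip{\bw,\bx}|\ge\norm\bw/2,\qquad\operatorname{Var}_\pi(f)\le C\operatorname{Lip}(f)^2
\end{equation}
for all vectors $\bw$ and Lipschitz functions $f$. The first inequality follows from Jensen's inequality, keeping only $\bmu'$ in the random case and only $\bxi'$ in the orthogonal case. The second follows from the Poincar\'e inequalities for the sphere and the Gaussian measure.

The \emph{block} of cluster $q$ consists of its mean, its training points and one fresh test point. Let $\mathcal F_B$ be the absolutely convex hull of the functions $\bx\mapsto\phi(\ip{\bg,\bar\bx}+b)$, where $|b|\le B$ and $\bg$ lies in the absolutely convex hull of $\bar\bx_1,\dots,\bar\bx_n$. For a random variable $Z$ write $|Z|_L=(\E|Z|^L)^{1/L}$.

\begin{lemma}\label{lem:blocks}
Fix $Q\subseteq[k]$ and a $1$-Lipschitz function $\psi$. Let $\bx_q^*$ be either the first training point of each block or the test point of each block. Then
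\[
Z=\sup_{F\in\mathcal F_B}\Big|\sum_{q\in Q}\big(\psi(F(\bx_q^*))-\E_\pi\psi(F)\big)\Big|\qquad\text{satisfies}\qquad|Z|_L\le C(1+B\sqrt{kL}).
\]
\end{lemma}
\begin{proof}
We may assume $\psi(0)=0$. Give each block a ghost block of the same size, with new noise and a new mean. The $2k$ means are independent in the random case, and form a uniformly random orthogonal family in the orthogonal case. Given the real blocks, each ghost point has law $\pi$.

By Jensen's inequality, we may replace $\E_\pi\psi(F)$ in the $q$th term by the value of $\psi(F)$ at the ghost of $\bx_q^*$. We then enlarge $\mathcal F_B$ by building it from the set $\mathcal A$ of all $2n$ real and ghost training points. Exchanging a block with its ghost preserves both the enlarged class and the joint law. So we may insert random signs $r_q$. The triangle inequality and contraction, first for $\psi$ and then for $\phi$, give
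\[
|Z|_L\le8\,\Big|\max_{\ba\in\mathcal A}\big|\textstyle\sum_{q\in Q}r_q\ip{\bar\ba,\bar\bx_q^*}\big|\Big|_L+8B\,\Big|\sum_{q\in Q}r_q\Big|_L .
\]
The second term is $O(B\sqrt{kL})$ by Khintchine's inequality.

Fix $\ba$ in block $q_0$ or in its ghost, and let $X=\sum_{q\in Q\setminus\{q_0\}}r_q\bx_q^*$. Then
\[
\Big|\sum_{q\in Q}r_q\ip{\bar\ba,\bar\bx_q^*}\Big|\le\norm{\bar\ba}\,\norm{\bar\bx_{q_0}^*}+\frac kd+\frac{|\ip{\ba,X}|}d .
\]
Since $kL\le c_0d$, the first two terms are $O(1)$ in $|\cdot|_L$. Given the signs and the other blocks, $\ba$ is Gaussian noise plus a uniform point on a sphere of radius $\sqrt d$ in a subspace of dimension at least $d/2$. It is thus sub-Gaussian with an absolute constant \cite[Section 3.4]{versh}, and $|\ip{\ba,X}|_L\le C\sqrt L\,|\,\norm X\,|_L$.

Next, $|\,\norm X\,|_L\le C\sqrt{kd}$. Indeed, a signed sum of orthogonal means has norm at most $\sqrt{kd}$. The signed sum of the noises, or of random means, is sub-Gaussian with constant $O(\sqrt k)$, so its norm is $O(\sqrt k(\sqrt d+\sqrt L))$ in $|\cdot|_L$. The third term is therefore $O(\sqrt{kL/d})=O(1)$. Taking the maximum over $\mathcal A$ costs a factor $(2n)^{1/L}\le e$.
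\end{proof}

By Markov's inequality, $Z\le e|Z|_L$ except with probability $e^{-L}\le\delta/8$. When the $\bx_q^*$ are test points, the same holds for the expectation of $Z$ over the test noise, by Jensen's inequality.

\subsection{The perturbation}

Write $\bz=\eta\bu$, with $\bu=\sum_qy^{(q)}\bmu_q$ and $\eta=C_1/(\gamma\epsilon k)$. The constant $C_1$ will be chosen at the end. Except with probability $\delta/4$, the following three properties hold:
\begin{itemize}
\item the event $\mathcal E$ of Lemma~\ref{lem:rip}, with $\tau\le1/4$;
\item the Gram matrix of the means has its eigenvalues in $[d/4,4d]$ \cite[Section 4.6]{versh};
\item $d/2\le y_i\ip{\bu,\bx_i}\le2d$ for all $i$.
\end{itemize}
The last holds because, given $\bx_i$ and its mean, the other random means contribute a sub-Gaussian sum, while in the orthogonal case only $\ip{\bu,\bxi_i}$ is random. In both cases $|y_i\ip{\bu,\bx_i}-d|=O(\sqrt{kdL})$ for all $i$ with the required probability.

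The eigenvalue bound gives $\norm\bz\le2\eta\sqrt{kd}$, as claimed. With Lemma~\ref{lem:rip}, it also gives
\begin{equation}\label{eq:cone}
\tfrac14\norm\bc_{1,2}\le d^{-1/2}\Big\|\sum_ic_iy_i\bx_i\Big\|\le4\norm\bc_{1,2}\qquad\text{for all nonnegative }\bc\in\R^n .
\end{equation}
For the lower bound, project onto the span of the means. For the upper bound, use $\norm{\Xi\bc}^2\le(1+\tau)\norm\bc_{1,2}^2$, which holds for all $\bc$.

We will use Lemma~\ref{lem:blocks} four times, for a further failure probability of at most $\delta/2$. Fix a KKT point and let $F=\cn_\btheta/M$. By \eqref{eq:kkt}, $F\in\mathcal F_0$. Since $|\ip{\bx_i,\bz}|/d\le2\eta$, both functions $F(\cdot\pm\bz)$ belong to $\mathcal F_{2\eta}$.

\paragraph{Step 1: $F$ is small under $\pi$.} Apply the lemma to the training points, with $Q=Q_+$ and $\psi(t)=\phi(-t)$. Since $F$ is positive at these points, $\E_\pi\phi(-F)\le C/(\gamma k)$. The same argument for $Q_-$ bounds $\E_\pi\phi(F)$. Hence $\E_\pi|F|\le C/(\gamma k)$.

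\paragraph{Step 2: $F$ has a small Lipschitz constant.} Let $\bw=\frac1{Md}\sum_iM_iy_i\bx_i$. The bias coordinate contributes at most $\rho_j/d$ in absolute value to $\ip{\bg_j,\bar\bx}$. So the identity $\phi(t)-\phi(-t)=t$ gives
\begin{equation}\label{eq:odd}
|F(\bx)-F(-\bx)-\ip{\bw,\bx}|\le2/d\qquad\text{for all }\bx .
\end{equation}
By Step 1, the symmetry of $\pi$ and \eqref{eq:pi}, we get $\norm\bw\le C/(\gamma k)$. On each linear region, the gradient of $F$ has the form $\frac1{Md}\sum_iM'_iy_i\bx_i$ with $0\le M'_i\le M_i$. By \eqref{eq:cone}, $\operatorname{Lip}(F)\le16\norm\bw\le C/(\gamma k)$.

\paragraph{Step 3: the shift moves the mean.} We have $\ip{\bw,\bz}\ge\eta/2$. By symmetry and \eqref{eq:odd},
\[
\E_\pi F(\bx+\bz)-\E_\pi F(\bx-\bz)=\E_\pi[F(\bx+\bz)-F(-\bx-\bz)]\ge\eta/2-2/d\ge\eta/4 .
\]
So some sign $s$ satisfies $\E_\pi\,sF(\bx+s\bz)\ge\eta/8$. Let $\psi_s(t)=\phi(\eta/8-st)$. Then $\E_\pi\psi_s(F(\bx+s\bz))$ is at most the standard deviation of $F(\bx+s\bz)$ under $\pi$. This is at most $C/(\gamma k)$, by Step 2 and \eqref{eq:pi}.

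\paragraph{Step 4: return to $\cd$.} Apply the lemma to the test points, with $Q=[k]$, $B=2\eta$ and each of $\psi_1,\psi_{-1}$, and average over the test noise. This gives
\[
\E_\cd\,\psi_s(F(\bx+s\bz))\le\frac C{\gamma k}+C\eta\sqrt{L/k}.
\]
If $sF(\bx+s\bz)\le0$, the integrand is at least $\eta/8$. This event therefore has probability at most $8C\epsilon/C_1+8C\sqrt{L/k}$, where $C$ does not depend on $C_1$. That is at most $\epsilon$ once $C_1$ and the constant in the lower bound on $k$ are large enough. \qed

\section{Proof of Theorem~\ref{thm:robust}}

Both parts use one construction, with parameters $h\le d/16$ and $8/\sqrt h\le\vartheta\le1$.

\paragraph{The means.} Let $\be_1,\dots,\be_d$ be the standard basis and $\mathbf 1=\sum_{q\le4h}\be_q$. Since $8h\le d+2$, there is a real $\nu$ with $2\nu-4h\nu^2=2/(d+2)$. The \emph{base} clusters have means $\bmu_q=\sqrt{d+2}\,(\be_q-\nu\mathbf 1)$ for $q\in[4h]$, with $2h$ of each label. These means have norm $\sqrt d$ and pairwise inner products $-2$. The eigenvalues of their Gram matrix lie in $[d/2,d+2]$.

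An \emph{extra} cluster is specified by a label $y$ and a vector $\bs\in\{\pm1\}^h$. Place $(\bs,-\bs)/\sqrt{2h}$ on the coordinates of the base clusters with label $y$, and call the resulting unit vector $\bt$. The mean of the extra cluster is $\bmu=\sqrt d\,(\vartheta\bt+\sqrt{1-\vartheta^2}\,\be)$, where $\be$ is a coordinate vector used by no other cluster. No such vector is needed when $\vartheta=1$. Since $\bt\perp\mathbf 1$, the inner product $\ip{\bmu_q,\bmu}$ is zero for base clusters with label $-y$. For those with label $y$ it is $\pm\vartheta\sqrt{d(d+2)/(2h)}$, with each sign occurring $h$ times.

\paragraph{The noiseless network.} Let $\cn_0(\bx)=\sum_{q\le4h}y^{(q)}\phi(\ip{\bmu_q,\bx}+1)/(d+1)$. At a base mean it equals the label. At an extra mean, $y\cn_0(\bmu)\ge\vartheta\sqrt h/2-1/8$. Its Lipschitz constant is at most $\sqrt{4h(d+2)}/(d+1)\le2\sqrt{h/d}$. Therefore
\begin{equation}\label{eq:ball}
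y\cn_0(\bx)\ge\vartheta\sqrt h/4-1/8\ge15/8\qquad\text{whenever }\norm{\bx-\bmu}\le\vartheta\sqrt d/8 .
\end{equation}

\paragraph{The KKT point.} With probability $1-o(1)$, every cluster appears and every training noise has norm at most $2d^{-3/2}$. A fresh noise obeys the same bound with probability $1-o(1)$. Training points from different base clusters then have $\ip{\bar\bx_i,\bar\bx_{i'}}<0$.

For each base cluster $q$, let $\bh_q$ be the point of least norm in the convex hull of $\{\bar\bx_i:i\in I_q\}$. Write $\bW_q=\bh_q/\norm{\bh_q}^2=\sum_{i\in I_q}\beta_i\bar\bx_i$ with $\beta_i\ge0$. Then $\ip{\bW_q,\bar\bx_i}\ge1$ on $I_q$, with equality when $\beta_i>0$. On the other base clusters $\ip{\bW_q,\bar\bx_i}<0$. Define $\cn(\bx)=\sum_{q\le4h}y^{(q)}\phi(\ip{\bW_q,\bar\bx})$.

Since $\norm{\bh_q-\bar\bmu_q}\le2d^{-2}$, we have $|\cn-\cn_0|=O(1/d)$ on the ball of radius $2\sqrt d$. By \eqref{eq:ball}, the training points of the extra clusters have margin greater than $1$. So \eqref{eq:kkt} holds with $s_q=y^{(q)}$, $a_q=\norm{\bW_q}$, $\lambda_i=\beta_i/a_q$ on base cluster $q$, and $\lambda_i=0$ on the extra clusters. This KKT point has test error $o(1)$. By \eqref{eq:ball}, it is correct within distance $\vartheta\sqrt d/9$ of a fresh point of an extra cluster, with probability $1-o(1)$.

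\paragraph{Part (i).} For each label, let $\bs$ run over the rows of an $h\times h$ Hadamard matrix. This gives $2h=k/3$ extra clusters, whose means are orthogonal. Hence $p=\vartheta\sqrt{d(d+2)/(2h)}$. The block of the Gram matrix between base and extra means has operator norm $\vartheta\sqrt{d(d+2)}\le d/4$. So the least eigenvalue of the whole matrix is at least $d/4$.

\paragraph{Part (ii).} Take $h=d/16$, $\vartheta=1$, and $N=d^2$ independent uniform sign vectors for each label. Hoeffding's inequality gives $p=O(\sqrt{d\ln d})$ with high probability. Linear functions realize at most $(N+1)^d=o(2^N)$ strict sign patterns on $N$ points. By symmetry of the sign vectors, the extra means of each label therefore contain the origin in their convex hull with high probability. Fix a choice with both properties. The classes are then not linearly separable. The extra clusters carry all but $O(1/d)$ of the mass, so the KKT point is $\sqrt d$-robust. \qed

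\end{document}
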